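# Error Propagation for Default Reasoning in Bayesian and Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper adds independence to the probabilistic logic of defaults, likelihood, necessity and possibility, and determines how error then propagates. Independence is given by the structure of one Bayesian or Markov network on finite variables. An inference from defaults, necessities and possibilities to a default either guarantees nothing at any positive level of premise error, or has error at most $\sum_i d_i\epsilon_i^{1/d_i}$. Here $\epsilon_i$ is the error of the $i$-th default and $d_i$ is its *span*, which in a Bayesian network is the number of probability tables it depends on. The bound does not involve the size of the network, the sizes of the domains or the form of the conclusion. It contains Adams' theorem, and its exponents are optimal. The worst-case root is found exactly for every Markov network, and within a factor of two for every Bayesian network. Likelihoods behave differently: in Bayesian networks, likelihood premises of strength $e$ and total span at most $N$ give, in the worst valid case, a conclusion of strength $e$ raised to the power $N^{\Theta(N)}$.

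## 1 INTRODUCTION

A default rule is sometimes wrong, so anyone who reasons with defaults needs to know how often their conclusions will be wrong. Adams (1966; 1975) gave an answer for conditional logic: the error of a valid conclusion is at most the sum of the errors of the premises. Buntine (1991) made this the basis of a system that reasons qualitatively about defaults, likelihood, necessity and possibility, and then attaches a numerical guarantee to the result. Such a system cannot in general chain two defaults or disregard an irrelevant fact, because these steps need independence. Buntine (1991, Section 5.2) therefore posed the problem of bringing independence into his consequence tests and error calculations.

This paper solves that problem when independence is expressed by a Bayesian or Markov network. The main result is that the error of a valid default conclusion satisfies

$$\delta\;\le\;\sum_i d_i\,\epsilon_i^{1/d_i}.$$

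The span $d_i$ belongs to a single premise and can be bounded by d-separation. A rule about a variable given the values of its parents has span 1. For such rules Adams' sum holds unchanged in every Bayesian network, however complex the conclusion and however improbable its antecedent. A rule that depends on $d$ tables contributes a $d$-th root, and this loss can occur.

The qualitative side of the problem is well studied. Spohn (1988) introduced rankings with a notion of independence and related them to infinitesimal probabilities. Pearl (1988) and Goldszmidt and Pearl (1996) combined defaults with causal networks. The limiting connection in Lemma 1 below belongs to this tradition. For errors that are not infinitesimal, Darwiche and Goldszmidt (1994) and Henrion et al. (1994) compared rankings with probabilities on particular networks. Kenig (2023) bounds error in a different setting, where the independence statements themselves are approximate. I know of no earlier extension of Adams' bound to arbitrary defaults on networks.

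Section 2 fixes the notation. Section 3 gives the semantics, the theorems and their proofs. Section 4 works through three examples, one of which shows that the exponents are optimal. Section 5 discusses what the results mean for plausible reasoning. Familiarity with networks is assumed at the level of (Pearl, 1988; Lauritzen et al., 1990).

## 2 NOTATION

There are finitely many variables $X_t$, each with a finite domain of at least two values. A *world* assigns a value to every variable, and a *proposition* is a set of worlds. The operators are those of (Buntine, 1991), with weak inequalities for both kinds of rule. Under a distribution $P$ they mean the following.

- $\Box U$ (necessity): $P(U)=1$.
- $\Diamond V$ (possibility): $P(V)>0$.
- $A\Rightarrow_\epsilon B$ (default with error $\epsilon$): $P(A\wedge\neg B)\le\epsilon P(A)$.
- $A\approx_e B$ (likelihood with strength $e$): $P(A\wedge B)\ge eP(A)$.

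A *background* $\Gamma$ is a conjunction of necessities and possibilities. Its truth depends only on which worlds are possible.

A *network* is a structure with no numbers attached, of one of two kinds.

- A *Bayesian network* is a directed acyclic graph. Its distributions are the products $\prod_t P_t(x_t\mid x_{pa(t)})$, where $pa(t)$ denotes the parents of $t$. The *family* of $t$ consists of $t$ and its parents.
- A *Markov network* is a collection $\mathcal C$ of sets of variables covering all the variables. Its distributions are those proportional to $\prod_{c\in\mathcal C}\psi_c(x_c)$ with $\psi_c\ge0$.

Two variables are *adjacent* if an arc joins them, or if some member of $\mathcal C$ contains both. The *independence number* $\alpha$ is the largest size of a set of pairwise non-adjacent variables.

## 3 THEORY

This section defines the qualitative semantics and the span of a rule, states the results, and proves them.

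### 3.1 SEMANTICS

**Definition 1** *A ranking of a Bayesian network is a function $\kappa(x)=\sum_t\kappa_t(x_t\mid x_{pa(t)})$, where the table entries lie in $[0,\infty]$ and every row $\kappa_t(\cdot\mid u)$ contains a zero. A ranking of a Markov network is a function $\kappa(x)=\sum_c\kappa_c(x_c)$ with entries in $\mathbb R\cup\{\infty\}$, not everywhere infinite.*

A world is possible if its rank is finite, and $\kappa(A)$ is the least rank in $A$. The *margin* of $A\Rightarrow B$ is $\kappa(A\wedge\neg B)-\kappa(A)$, taken to be infinite if $A\wedge\neg B$ is impossible. The ranking *accepts* the default if its margin is positive. It accepts $A\approx B$ if $\kappa(A\wedge B)=\kappa(A)$.

**Lemma 1** *The following hold, with constants depending only on the network and its domains.*

1. *Every ranking $\kappa$ has network distributions $P_\beta$, $\beta>0$, with the same possible worlds, such that $P_\beta(x)/P_\beta(y)=\Theta(\exp(\beta\kappa(y)-\beta\kappa(x)))$ for possible $x,y$.*
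2. *Every network distribution $P$ has a ranking with the same possible worlds such that $P(x)/P(y)=\Theta(\exp(\kappa(y)-\kappa(x)))$ for possible $x,y$.*

*Proof.* For part 1, replace each entry $a$ by $\exp(-\beta a)$ and normalise. For part 2, take negative logarithms of the entries, first dividing each row of a Bayesian network by its maximum. In either direction a row is rescaled by a factor between 1 and the domain size. ∎

So $\kappa$ accepts a default exactly when its error under $P_\beta$ tends to 0 as $\beta\to\infty$. It accepts a likelihood exactly when that likelihood holds with a fixed positive strength as $\beta\to\infty$.

Both kinds of network will be handled through one representation.

**Definition 2** *A state is a tuple $\omega\in\Omega_1\times\dots\times\Omega_k$, whose coordinates are called blocks. Each state determines a world, and certain distributions on states are called laws.*

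1. *For a Markov network, fix a partition of the variables with each part inside a member of $\mathcal C$. The blocks are the parts, the states are the worlds, and the laws are the network distributions.*
2. *For a Bayesian network, block $t$ is a mechanism $\omega_t$, that is, a function from values of the parents of $t$ to values of $t$. A state determines the world satisfying $x_t=\omega_t(x_{pa(t)})$ for all $t$. The laws are the distributions under which the blocks are independent.*

Mechanisms are the response functions of Balke and Pearl (1994). A law induces the network distribution with $P_t(y\mid u)=\Pr(\omega_t(u)=y)$. Every network distribution arises in this way, by drawing the values $\omega_t(u)$ independently. A proposition is identified with the set of states that make it true.

In both cases, if $P$ is a law, $\phi_b\ge0$ and $\beta>0$, then $\big(P(\omega)\prod_b\phi_b(\omega_b)\big)^\beta$ is either zero or proportional to a law. In particular, conditioning a law on a block gives a law.

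**Definition 3** *A rule with antecedent $A$ and consequent $B$ ignores block $b$ if, under every law, $B$ is independent of $\omega_b$ given $A$. The span of the rule is the number of blocks it does not ignore, or 1 if it ignores them all.*

The span is at most $k$. In a Bayesian network it is also at most the number of variables mentioned by the rule together with their ancestors. When $A$ assigns values to some variables, one can add each mechanism to the graph as a new parent of its variable. Every mechanism that the variables of $A$ d-separate from the remaining variables of $B$ is then ignored. This is the test for relevant parameters of Geiger et al. (1990). In particular, a rule about $X_t$ whose antecedent assigns values to its parents, and perhaps to other non-descendants, has span 1.

**Lemma 2**

1. *For a law $Q$, the function $\kappa_Q(x)=\log\max_\omega Q(\omega)-\log\max_{\omega\mapsto x}Q(\omega)$ is a ranking with the same possible worlds.*
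2. *Suppose a rule $(A,B)$ ignores all blocks outside $T$, and $P$ is a law with $P(A)>0$. Pick a state of positive probability in $A$, and let $A^*$ consist of the states of $A$ that agree with it outside $T$. Let $Q$ be any law with the same support as $P$. Then $Q(B\mid A)=Q(B\mid A^*)$. If every $Q$-heaviest state of $A^*$ is in $B$, then $\kappa_Q$ accepts $A\Rightarrow B$. If at least one is, then $\kappa_Q$ accepts $A\approx B$.*

*Proof.* Part 1 is immediate for Markov networks. In a Bayesian network the condition $\omega\mapsto x$ constrains each mechanism separately. Hence $\kappa_Q$ has entries

$$\kappa_t(y\mid u)=\log\max_{\omega_t} Q(\omega_t)-\log\max_{\omega_t(u)=y}Q(\omega_t),$$

and each row contains a zero.

For the equality in part 2, condition on the blocks outside $T$ one at a time. Each step gives a law and leaves the probability of $B$ given $A$ unchanged. Now apply the equality to the laws proportional to $Q^\beta$ and let $\beta\to\infty$. The proportion of heaviest states lying in $B$ is then the same for $A$ and $A^*$. ∎

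### 3.2 THEOREMS

**Theorem 3** *Fix a network with its blocks, a background $\Gamma$, premises $A_i\Rightarrow B_i$ of spans $d_i$ for $1\le i\le m$, and a conclusion $C\Rightarrow D$. The following are equivalent.*

1. *Every ranking that satisfies $\Gamma$ and accepts the premises accepts the conclusion.*
2. *For all $\epsilon_i\in[0,1]$, every network distribution satisfying $\Gamma$ and all the $A_i\Rightarrow_{\epsilon_i}B_i$ satisfies $C\Rightarrow_\delta D$ with*
$$\delta=\sum_{i=1}^m d_i\,\epsilon_i^{1/d_i}.$$
3. *For some $\epsilon>0$ and $\delta<1$, every network distribution satisfying $\Gamma$ and all the $A_i\Rightarrow_\epsilon B_i$ satisfies $C\Rightarrow_\delta D$.*

Call the inference *valid* when these conditions hold. With a single block there is no independence, every span is 1, and condition 2 is Adams' bound. Section 4.2 gives, for any prescribed spans, a valid inference whose error reaches $\frac12\min\big(1,\sum_i\epsilon_i^{1/d_i}/d_i\big)$. So no exponent can be improved.

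Taking $true\Rightarrow false$ as the conclusion gives a consistency theorem. If the $\epsilon_i$ are positive and $\sum_i d_i\epsilon_i^{1/d_i}<1$, then the numerical premises are consistent with $\Gamma$ and the network exactly when some ranking satisfies $\Gamma$ and accepts them.

The resulting test is shown in Figure 1. Upper bounds on the spans suffice, since $d\epsilon^{1/d}$ does not decrease with $d$.

---

**Input:** A network, a background $\Gamma$, defaults $A_i\Rightarrow_{\epsilon_i}B_i$ with spans at most $d_i$, and a default $C\Rightarrow D$.

**Output:** Whether the inference is valid and, if so, an error bound.

**Algorithm:** Search over the following choices. Choose which table entries are infinite, so that some world is possible and $\Gamma$ holds. For a Bayesian network, also choose a zero entry in each row and require all entries to be nonnegative. Choose a possible world $g^0$ in $C\wedge\neg D$. For each possible $A_i$, choose a possible world $g^i$ in $A_i\wedge B_i$. Test whether the finite entries can satisfy, for all possible $x$,

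$$\kappa(x)\ge\kappa(g^i)+1\quad(x\in A_i\wedge\neg B_i),\qquad \kappa(x)\ge\kappa(g^0)\quad(x\in C).$$

If some choice succeeds, return *not valid*. Otherwise return *valid*, with error $\sum_i d_i\epsilon_i^{1/d_i}$.

Figure 1: The default-consequence algorithm with independence

---

**Corollary 4** *The algorithm is correct. When propositions are given by formulas and the tables have polynomially many entries, deciding validity is $\Pi_2^p$-complete.*

The next theorem asks what the graph alone implies. Give every premise the same error $\epsilon$. The *root* $\gamma$ of a network is the infimum of the $h>0$ for which every valid default inference on it, with any background, has error $O(\epsilon^{1/h})$. The hidden constant may depend on the network, its domains and the inference.

For a Markov network, let $\mathcal H$ be the space of real functions on sets of variables that have the form $h(\Delta)=\sum_{c\in\mathcal C}h_c(\Delta\cap c)$ and satisfy $h(\emptyset)=0$. Put

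$$\lambda(\mathcal C)=\min\Big\{\max_\Delta h(\Delta)\;:\;h\in\mathcal H,\ \ h(\Delta)\ge1\text{ for all }\Delta\ne\emptyset\Big\}.$$

When $\mathcal C$ consists of all sets of a given size, this is the approximate inclusion-exclusion problem of Linial and Nisan (1990).

**Theorem 5**

1. *Every Markov network has $\gamma=\lambda(\mathcal C)\ge\alpha$. If $\mathcal C$ consists of the maximal cliques of a perfect graph, such as a chordal or bipartite graph, then $\gamma=\alpha$.*
2. *Every Bayesian network has $\alpha\le\gamma\le2\alpha-1$. There are Bayesian networks with $\gamma/\alpha$ arbitrarily close to 2.*

The last theorem is the counterpart of Theorem 3 for likelihoods.

**Theorem 6** *Fix a Bayesian network, a background $\Gamma$, premises $A_i\approx B_i$ whose spans sum to $N\ge1$, and a conclusion $C\approx D$. The following are equivalent.*

1. *Every ranking that satisfies $\Gamma$ and accepts the premises accepts the conclusion.*
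2. *For every $e\in(0,1]$, every network distribution satisfying $\Gamma$ and all the $A_i\approx_eB_i$ satisfies $C\approx_fD$ with $f=\frac12\big(e/(3N)^N\big)^{(N+1)!}$.*
3. *For every $e\in(0,1]$, the same holds with some $f>0$.*

*Moreover, on $n$ independent binary variables there is such an inference, with two premises and so with $N\le2n$, for which the best $f$ is at most $((n+1)e)^{\chi}$ whenever $e\le1/(n+1)$. Here $\chi=n^{(1/2+o(1))n}$.*

### 3.3 PROOFS

Probabilities compare sums, whereas rankings compare maxima. To prove Theorem 3 we reweight a numerical counterexample, one block at a time, until single states outweigh the relevant sums. The first lemma handles one block. Write $\langle\nu,\phi\rangle=\sum_y\nu(y)\phi(y)$.

**Lemma 7** *Let $\nu_0$ and $\mu_i,\nu_i$ $(i\in I)$ be finitely many probability vectors on a finite set. Let $\theta_i>0$ and $\sum_i\theta_i<s<1$. There are points $y_i$ with $\mu_i(y_i)>0$, and a probability vector $\rho$, such that for every function $\psi\ge0$ some function $\xi\ge0$ satisfies*

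$$\mu_i(y_i)\,\xi(y_i)\ge\theta_i\langle\nu_i,\psi+\xi\rangle\quad(i\in I),\qquad \langle\nu_0,\xi\rangle\le\frac{s}{1-s}\langle\rho,\psi\rangle .$$

*Proof.* If $I$ is empty, take $\xi=0$ and any $\rho$. Otherwise put

$$r=\sum_i\theta_i,\qquad \rho=\frac1r\sum_i\theta_i\nu_i,\qquad \nu=(1-s)\nu_0+s\rho .$$

Since $\nu$ has mass at most 1 on the support of $\mu_i$, some $y_i$ in that support has $\nu(y_i)\le\mu_i(y_i)$. Define the linear map

$$L\psi=\sum_i\frac{\theta_i\langle\nu_i,\psi\rangle}{\mu_i(y_i)}\,\mathbf 1_{y_i}.$$

By the choice of the $y_i$, every $\psi\ge0$ satisfies

$$(1-s)\langle\nu_0,L\psi\rangle+s\langle\rho,L\psi\rangle\le r\langle\rho,\psi\rangle. \tag{1}$$

Thus $\langle\rho,L^j\psi\rangle\le(r/s)^j\langle\rho,\psi\rangle$. Each entry of $L\psi$ is at most a fixed multiple of $\langle\rho,\psi\rangle$, so $\xi=\sum_{j\ge1}L^j\psi$ converges. It satisfies $\xi=L(\psi+\xi)$, which gives the first claim. For the second, apply (1) to $\psi+\xi$, replace $r$ by $s$, and cancel $s\langle\rho,\xi\rangle$. ∎

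The next lemma combines the blocks. Its random step uses sequential importance weights, as in Knuth (1975). Relating sums to maxima by perturbing individual coordinates is also the theme of Hazan and Jaakkola (2012), whose perturbations are independent noise. Here they are fitted to the premises.

**Lemma 8** *Let $P$ be any distribution on $\Omega_1\times\dots\times\Omega_k$. For $0\le i\le m$, let $F_i,G_i$ be sets of states with $P(G_i)>0$, and suppose $F_0\cap G_0=\emptyset$. For $i\ge1$, suppose all states of $F_i\cup G_i$ agree outside a set $T_i$ of $d_i$ blocks. Let $\theta_i>0$ and $\sum_{i\ge1}d_i\theta_i<\sigma<1$.*

*Then there are strictly positive functions $\phi_b$, and states $g^i\in G_i$ of positive probability, such that $W(\omega)=P(\omega)\prod_b\phi_b(\omega_b)$ satisfies*

$$\frac{W(F_i)}{W(g^i)}\le\theta_i^{-d_i}\frac{P(F_i)}{P(G_i)}\quad(i\ge1),\qquad \frac{W(F_0)}{W(g^0)}\le\frac{\sigma}{1-\sigma}\,\frac{P(F_0)}{P(G_0)} .$$

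*Here $W(F)$ is the sum of $W$ over $F$.*

*Proof.* Choose $s_b>\sum_{i:\,b\in T_i}\theta_i$ with $\sum_bs_b<\sigma$. Then $\prod_b(1-s_b)>1-\sigma$. So for some $\eta>0$ the numbers $c_b=(1+\eta)/(1-s_b)$ satisfy $\prod_bc_b\le1/(1-\sigma)$.

At stage $b=1,\dots,k$ we choose $\phi_b$ and the coordinates $g^0_b,\dots,g^m_b$. Write $W_b=P\prod_{a\le b}\phi_a$, with $W_0=P$. Define two distributions on $\Omega_b$ for each $i\ge 0$.

- $\mu_{ib}$ is the distribution of $\omega_b$ under $P$, given $G_i$ and $\omega_{<b}=g^i_{<b}$.
- $\nu_{ib}$ is the distribution of $\omega_b$ under $W_{b-1}$, restricted to $F_i$ and normalised. If $P(F_i)=0$, put $\nu_{ib}=\mu_{ib}$.

We always choose $g^i_b$ in the support of $\mu_{ib}$. The conditioning is therefore defined at every stage, and finally $g^i\in G_i$ and $P(g^i)>0$. Telescoping and the chain rule give

$$W(F_i)=P(F_i)\prod_b\langle\nu_{ib},\phi_b\rangle,\qquad W(g^i)=P(G_i)\prod_b\mu_{ib}(g^i_b)\,\phi_b(g^i_b). \tag{2}$$

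*Stage $b$.* Apply Lemma 7 to $\nu_{0b}$ and the pairs $\mu_{ib},\nu_{ib}$ with $i\ge1$ and $b\in T_i$, taking $s=s_b$. For these $i$ put $g^i_b=y_i$. For the other $i\ge1$, the vectors $\mu_{ib}$ and $\nu_{ib}$ are the same point mass, and $g^i_b$ is that point.

Next draw $g^0_b$ at random from $\mu_{0b}$. Let $\pi_b$ equal $1/\mu_{0b}(g^0_b)$ at $g^0_b$ and zero elsewhere. Take the $\xi$ that Lemma 7 supplies for $\psi=\pi_b+\eta$, and put

$$\phi_b=\pi_b+\eta+\xi .$$

*The indices $i\ge1$.* If $b\in T_i$, then $\mu_{ib}(g^i_b)\phi_b(g^i_b)\ge\theta_i\langle\nu_{ib},\phi_b\rangle$. If $b\notin T_i$, then $\mu_{ib}(g^i_b)\phi_b(g^i_b)=\langle\nu_{ib},\phi_b\rangle$. By (2), the first claim holds for every outcome of the draws.

*The index 0.* Since $\phi_b\ge\pi_b$, equation (2) gives $W(g^0)\ge P(G_0)$ for every outcome. It remains to bound the mean of $W(F_0)$.

Condition on the stages before $b$. These determine $\nu_{0b}$ and the vector $\rho$ of Lemma 7. We have $\mathbb E\,\pi_b(y)\le1$ for every $y$, and hence

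$$\mathbb E\langle\nu_{0b},\phi_b-\pi_b\rangle\le\eta+\frac{s_b}{1-s_b}(1+\eta)=c_b-1 .$$

Put $V_b=P\prod_{a\le b}\pi_a$. Then $0\le V_b\le W_b$, and

$$W_b-V_b=(W_{b-1}-V_{b-1})\,\pi_b+W_{b-1}\,(\phi_b-\pi_b).$$

Let $u_b$ and $v_b$ be the unconditional means of $W_b(F_0)$ and $(W_b-V_b)(F_0)$. Then $u_0=P(F_0)$, $v_0=0$, and

$$u_b\le c_bu_{b-1},\qquad v_b\le v_{b-1}+(c_b-1)u_{b-1}.$$

By induction,

$$v_k\le\Big(\prod_bc_b-1\Big)P(F_0)\le\frac{\sigma}{1-\sigma}P(F_0).$$

The function $V_k$ vanishes except at $g^0$, which is not in $F_0$. So $v_k$ is the mean of $W(F_0)$. Any outcome with $W(F_0)\le v_k$ proves the lemma. ∎

**Proof of Theorem 3.** Condition 2 implies condition 3 by taking $\epsilon$ small, and implies condition 1 by Lemma 1.

Suppose condition 2 fails. Then some law $P$ satisfies $\Gamma$ and the premises, while $P(C)>0$ and $P(\neg D\mid C)>\sum_id_i\epsilon_i^{1/d_i}$. Choose $\theta_i>\epsilon_i^{1/d_i}$ and $\sigma$ such that

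$$\sum_id_i\theta_i<\sigma<P(\neg D\mid C).$$

Set aside the premises with $P(A_i)=0$. For each remaining premise, take a set $T_i$ of $d_i$ blocks containing those it does not ignore, and form $A_i^*$ as in Lemma 2. Apply Lemma 8 with

$$G_0=C\wedge\neg D,\quad F_0=C\wedge D,\quad G_i=A_i^*,\quad F_i=A_i^*\wedge\neg B_i .$$

Lemma 2 gives $P(F_i)/P(G_i)\le\epsilon_i$ for $i\ge1$. By the choice of $\theta_i$ and $\sigma$, we obtain $W(F_i)<W(g^i)$ for every $i$, including 0.

Let $Q$ be $W$ normalised. It is a law with the same support as $P$. So $\kappa_Q$ satisfies $\Gamma$ and accepts the premises set aside. By Lemma 2 it accepts the other premises too. Yet

$$\kappa_Q(C\wedge\neg D)<\kappa_Q(C\wedge D),$$

so condition 1 fails. Under the distributions that Lemma 1 associates with $\kappa_Q$, the premise errors tend to 0 and the conclusion error tends to 1. So condition 3 fails as well. ∎

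**Proof of Corollary 4.** Multiplying a ranking by a large constant makes every positive margin at least 1. The algorithm therefore succeeds exactly when condition 1 of Theorem 3 fails.

Its linear systems have coefficients and constants in $\{0,\pm1\}$. A feasible one has a rational solution of length polynomial in the number of entries. Invalidity can thus be certified by guessing the tables and the witnessing worlds, including those for possibilities, and checking a condition on all worlds. So validity is in $\Pi_2^p$.

For hardness, take independent binary variables $\bar X,\bar Y$ and the background $\Box\varphi(\bar X,\bar Y)\wedge\bigwedge_j(\Diamond Y_j\wedge\Diamond\neg Y_j)$. The possible worlds form a product set. Hence $true\Rightarrow false$ follows exactly when $\exists\bar X\,\forall\bar Y\,\varphi$ is false. ∎

**Proof of Theorem 5.** *A criterion for upper bounds.* Say that a network has *tilts of width $h$* if the following holds. For every ranking $\kappa$, possible world $w$ and $s>0$, there is a ranking $\kappa'$ with the same possible worlds such that

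$$s\le(\kappa'-\kappa)(x)-(\kappa'-\kappa)(w)\le hs\qquad\text{for all possible }x\ne w .$$

This implies $\gamma\le h$. Indeed, take a valid inference and a distribution satisfying its background and premises with small error $\epsilon$. Lemma 1 gives a ranking whose premise margins are at least $\ell=\log(1/\epsilon)-O(1)>0$. By validity the conclusion has a margin $s>0$. If $s$ is infinite, its error is zero.

Otherwise tilt by $s$ towards a world $w$ of least rank in $C\wedge\neg D$. Then $w$ has least rank in $C$, so the conclusion is no longer accepted. By validity, neither is some premise. No margin has fallen by more than $hs$, so $s\ge\ell/h$. By Lemma 1 the error of the conclusion is $O(\epsilon^{1/h})$.

Below, $\Delta$ is the set of variables on which $x$ differs from $w$.

*Markov networks.* Write $\lambda=\lambda(\mathcal C)$. Its linear programme is feasible, since $|\Delta|$ belongs to $\mathcal H$. Let $h^*$ be optimal. Adding $s\,h^*(\Delta)$ to $\kappa(x)$ is a tilt of width $\lambda$, so $\gamma\le\lambda$.

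Linear programming duality gives probability distributions $u,v$ on nonempty sets such that

$$\mathbb E_u h=\lambda\,\mathbb E_v h\qquad\text{for all }h\in\mathcal H. \tag{3}$$

By complementary slackness, $h^*=\lambda$ on the support $\mathcal U$ of $u$, and $h^*=1$ on the support $\mathcal V$ of $v$.

Call two values of each variable 0 and 1, and let the background say that exactly the 0/1 worlds are possible. Name each such world by its set of ones. Take the premises $\{\Delta,\emptyset\}\Rightarrow\{\Delta\}$ for $\Delta\in\mathcal U$, and the conclusion $\mathcal V\cup\{\emptyset\}\Rightarrow\mathcal V$.

For any ranking satisfying the background, $h(\Delta)=\kappa(\emptyset)-\kappa(\Delta)$ belongs to $\mathcal H$. The premises make $h$ positive on $\mathcal U$. By (3) it is positive somewhere on $\mathcal V$, so the inference is valid. Under the ranking $-h^*$, the premise margins are $\lambda$ and the conclusion margin is 1. Lemma 1 now gives $\gamma\ge\lambda$.

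By the perfect graph theorem (Lovász, 1972), the vertices of a perfect graph can be covered by $\alpha$ cliques. Letting $h(\Delta)$ count those that meet $\Delta$ shows that $\lambda\le\alpha$ in this case.

*The lower bound $\alpha$.* In either kind of network, take $\alpha$ pairwise non-adjacent variables. Use a necessity to restrict each to two values and to fix all other variables. The chosen variables are then independent, and can have any product distribution. Section 4.2 gives a valid inference on them whose error reaches $\epsilon^{1/\alpha}/\alpha$.

*Bayesian networks: the upper bound.* Order the nodes with parents before children. Call $t$ *abnormal* if $\kappa_t(w_t\mid w_{pa(t)})>0$. Scan the nodes backwards, putting an abnormal node into a set $K$ whenever it has no child already in $K$. No two nodes of $K$ are adjacent. Let $J$ consist of the nodes that belong to no family of a node of $K$. No node of $J$ is abnormal.

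A *step* of size $\tau>0$ makes two changes.

- For $t\in K$, lower $\kappa_t(w_t\mid w_{pa(t)})$ by $\tau$.
- For $t\in J$, raise $\kappa_t(y\mid w_{pa(t)})$ by $\tau$ for every $y\ne w_t$.

Every row keeps a zero. So the result is a ranking with the same possible worlds, provided no entry becomes negative.

Fix a possible $x\ne w$. Let $\Delta^\circ$ be the set of nodes of $\Delta$ with no parent in $\Delta$. No two of these are adjacent. Relative to $w$, the step raises the rank of $x$ by $\tau(|K'|+|J'|)$. Here $K'$ consists of the nodes of $K$ whose families meet $\Delta$, and $J'=J\cap\Delta^\circ$. Both sets have size at most $\alpha$. Let $r$ be the first node of $\Delta$, so $r\in\Delta^\circ$.

- If $r\notin J$, then $K'$ is nonempty. Also $J'\cup\{r\}\subseteq\Delta^\circ$, so $|J'|\le\alpha-1$.
- If $r\in J$, then $J'$ is nonempty. The node $r$ is neither in $K'$ nor a parent of a node of $K'$. Nor is it a child of one, since no node of $K'$ precedes $r$. So $|K'|\le\alpha-1$.

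In both cases $1\le|K'|+|J'|\le2\alpha-1$. Now take steps as large as allowed, recomputing $K$ and $J$ each time, until their sizes total $s$. Every step but the last reduces the number of abnormal nodes, so the process ends. It produces a tilt of width $2\alpha-1$.

*Bayesian networks: the factor 2.* Let $q=j^2$. Take binary root nodes $R_1,\dots,R_j$ and binary nodes $S_i,Y_i,Z_i$ for $i\le q$. The parents of $S_i$ are all the roots. The parent of $Y_i$ is $S_i$. The parents of $Z_i$ are $Y_i,Z_1,\dots,Z_{i-1}$. A non-adjacent set has at most $j+q$ nodes if it contains a root, and at most $q+1$ otherwise. So $\alpha=j^2+j$.

Let the possible worlds be exactly those in which no $S_i$ is true together with $Y_i$ or with a root. Name worlds by their true variables, and put

$$R=\{R_1,\dots,R_j\},\qquad U_l=\{R_l,Y_1,\dots,Y_q\}.$$

Let $\mathcal V$ consist of $R$ and all the $\{S_i\}$ and $\{Y_i\}$. Take the premises $\{U_l,\emptyset\}\Rightarrow\{U_l\}$ for $l\le j$, and the conclusion $\mathcal V\cup\{\emptyset\}\Rightarrow\mathcal V$.

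For a ranking satisfying the background, write $h(x)=\kappa(\emptyset)-\kappa(x)$. Let $b_i$ be the entry for $\neg S_i$ when all roots are false. When some root is true, the background forces the entry for $\neg S_i$ to be zero. Adding up entries gives

$$\sum_l h(U_l)=h(R)+(j-1)\sum_ib_i+j\sum_ih(\{Y_i\}).$$

If $b_i>0$, then $h(\{S_i\})\ge b_i$, because the entry for $S_i$ in that row is zero, as is the entry for $\neg Y_i$ given $S_i$. So if $h\le0$ on $\mathcal V$, then every $b_i$ is zero and some $h(U_l)\le0$. The inference is therefore valid.

Now set each $b_i$ to 1, the entry for each true root to $(q-1)/j$, and the entry for $\neg Z_i$ with all parents false to 1. Set all other finite entries to zero. Then $h=1$ on $\mathcal V$, while $h(U_l)=2q-(q-1)/j$. Lemma 1 gives $\gamma\ge2j^2-j$, so $\gamma/\alpha\to2$. ∎

**Proof of Theorem 6.** Condition 2 implies condition 3, which implies condition 1 by Lemma 1.

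Assume condition 1. Let a law $P$ satisfy $\Gamma$ and the premises with strength $e$. We may suppose that $P(C)>0$ and $p=P(D\mid C)<1$. Set aside premises with impossible antecedents, and form $T_i$ and $A_i^*$ as before. Apply Lemma 8 with $\theta_i=1/(3N)$, $\sigma=1/2$, and

$$G_0=C\wedge\neg D,\quad F_0=C\wedge D,\quad G_i=A_i^*\wedge B_i,\quad F_i=A_i^* .$$

Let $E_b$ consist of $g^0_b$ and the $g^i_b$ with $b\in T_i$. Introduce unknowns $z_b(y)$ for $y\in E_b$, with $z_b(g^0_b)=0$. At most $N$ are free. Consider the system

$$\begin{aligned}\sum_{b\in T_i}\big(z_b(\omega_b)-z_b(g^i_b)\big)&\le\ell&&\text{for all }i\ge1\text{ and }\omega\in A_i^*\text{ with }\omega_b\in E_b\text{ for all }b\in T_i,\\ \sum_bz_b(\omega_b)&\le-s&&\text{for all }\omega\in F_0\cap\textstyle\prod_bE_b .\end{aligned}\tag{4}$$

Suppose it has a solution with $\ell=0$ and $s=1$. In block $b$, give $y\in E_b$ the weight $\exp z_b(y)$, and give the other values of positive probability a sufficiently small positive weight. The resulting law $Q$ has the same support as $P$. Each $g^i$ is a heaviest state of $A_i^*$, and $g^0$ outweighs every state of $F_0$. By Lemma 2, $\kappa_Q$ contradicts condition 1.

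By Farkas' lemma, some nonnegative combination of the left sides of (4) is therefore identically zero, with the multipliers of the second line summing to 1. These requirements form at most $N+1$ linear equations with coefficients in $\{0,\pm1\}$ and a unit vector on the right. A basic solution has at most $N+1$ nonzero multipliers, each at most $N!$ by Cramer's rule. Hence any solution of (4) with $\ell\ge0$ has

$$s\le(N+1)!\,\ell .$$

The second line of (4) is also nonempty, so $p>0$.

The function $W$ is a product over blocks. By Lemma 8, the logarithms of its factors, shifted to vanish at $g^0$, solve (4) with $\ell=\log((3N)^N/e)$ and $s=\log((1-p)/p)$. Thus $p/(1-p)\ge(e/(3N)^N)^{(N+1)!}$, which gives condition 2.

For the last claim we use the theorem of Alon and Vu (1997): there are invertible $n\times n$ matrices $M$ with entries 0 and 1 whose inverses have an entry of absolute value $\chi=n^{(1/2+o(1))n}$. Let this entry be $(M^{-1})_{tj}$, and regard the rows $r_1,\dots,r_n$ of $M$ as worlds. Declare the worlds $\mathbf 0$ and $\mathbf 1$ possible, so that the vector $z$ of log-odds of the variables is finite. Take the premises

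$$\{\mathbf 0,r_1,\dots,r_n\}\approx_e\{\mathbf 0\},\qquad \{\mathbf 1,\mathbf 1-r_1,\dots,\mathbf 1-r_n\}\approx_e\{\mathbf 1\}.$$

They say that $1+\sum_l\exp(r_l\cdot z)$ and $1+\sum_l\exp(-r_l\cdot z)$ are at most $1/e$. This bounds $Mz$ and hence $z$, so the conclusion $true\approx(X_t=1)$ satisfies condition 3.

Put $\ell=-\log((n+1)e)\ge0$. Both premises hold when $Mz$ has $j$-th entry $\pm\ell$ and all other entries zero. One of the signs gives $z_t=-\chi\ell$, and then $P(X_t=1)\le((n+1)e)^\chi$. ∎

## 4 EXAMPLES

The examples show a use of Theorem 3, the need for its roots, and the need for a network.

### 4.1 THE BROKEN CHAIN

Take the network $X_0\to X_1\to\dots\to X_m$ on binary variables, with the defaults $X_{i-1}\Rightarrow_{\epsilon_i}X_i$. Each has span 1. Consider a ranking that accepts them and makes $X_0$ possible. Every transition from true to true has rank zero, and every transition from true to false has positive rank. So $X_0\Rightarrow X_m$ is valid.

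The diagnostic conclusion

$$X_0\wedge\neg X_m\;\Rightarrow\;\langle\text{exactly one default was violated}\rangle$$

is also valid. In a possible world of the antecedent with several violations, making every variable true before the last violation strictly lowers the rank.

Theorem 3 bounds the error of either conclusion by $\sum_i\epsilon_i$. Nothing has been assumed about the chance of recovering from a violation, and the evidence $X_0\wedge\neg X_m$ may be arbitrarily improbable.

### 4.2 THE LAST BACKUP

A machine has $d$ power supplies that fail independently, with probabilities $p_1,\dots,p_d$. The premise is that, by default, they do not all fail. It has span $d$ and says that $\prod_tp_t\le\epsilon$. The conclusion is

$$\langle\text{at least }d-1\text{ have failed}\rangle\;\Rightarrow\;\langle\text{one still works}\rangle .$$

Its error is zero if some $p_t=0$. Otherwise it is

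$$\frac{1}{1+\sum_t(1-p_t)/p_t}\;\le\;\min_tp_t\;\le\;\epsilon^{1/d}.$$

So the inference is valid. When every $p_t$ equals $\epsilon^{1/d}$, the error is at least $\epsilon^{1/d}/d$. With six supplies, a premise that is wrong once in a million cases supports a conclusion that is wrong once in 55.

Now take $m$ independent machines with $d_1,\dots,d_m$ supplies, and conjoin the antecedents and the consequents of their conclusions. The conditional probabilities multiply. So this inference is valid too, and its error reaches

$$1-\prod_i\Big(1-\frac{\epsilon_i^{1/d_i}}{d_i}\Big)\;\ge\;\frac12\min\Big(1,\sum_i\frac{\epsilon_i^{1/d_i}}{d_i}\Big).$$

### 4.3 INDEPENDENCE WITHOUT A NETWORK

By Theorem 3, the root of a network is at most its number of variables. An arbitrary list of independence statements can be exponentially worse.

Take binary variables $U_0,\dots,U_n$, and $V_t,S_t,Z_t$ for $0\le t<n$. Assert the following for each $t<n$.

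- $U_t$ is independent of $V_t$, and $S_t$ is independent of each of $U_t,V_t,Z_t$ separately.
- Both $S_t$ and $\neg S_t$ are possible.
- Necessarily, $Z_t$ equals $U_t$ when $S_t$ is true and equals $V_t$ otherwise.
- Necessarily, $U_{t+1}\leftrightarrow U_t\wedge V_t$.

Then $P(U_t)=P(Z_t\mid S_t)=P(Z_t\mid\neg S_t)=P(V_t)$, so $P(U_{t+1})=P(U_t)^2$. Any value of $P(U_0)$ is attainable, by making $U_0$ and all the $V_t,S_t$ independent with suitable probabilities. Hence $true\Rightarrow_\epsilon\neg U_n$ yields $true\Rightarrow_\delta\neg U_0$, and the best $\delta$ is $\epsilon^{1/2^n}$. Only $4n+1$ variables are involved.

## 5 CONCLUSION

Independence given by a network can be added to default reasoning without giving up numerical guarantees. As in Adams' logic, validity is decided qualitatively, and the error bound is a sum with one term for each premise.

### 5.1 DUALITIES

Without independence, default errors add, and $m$ likelihood premises give a strength of at least $(e/(1+e))^m$ (Buntine, 1991). Independence widens this difference. On $n$ independent variables, any number of defaults cost at most an $n$-th root. Two likelihoods can already cost a power of $n^{(1/2+o(1))n}$. The theorems here treat the two kinds of premise separately, as Buntine's do, and give no bound for a mixture of them.

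### 5.2 APPROXIMATE REASONING

With independence, a conclusion whose error tends to zero need not have error of order $\epsilon$. A purely qualitative system hides this difference, and spans allow it to be anticipated from the premises alone. For anyone writing a rule base on a Bayesian network, the practical lesson is to state each default for given values of the parents of its variable. Every valid default conclusion then has error at most $\sum_i\epsilon_i$.

Two quantitative questions remain. The coefficient of $\epsilon^{1/d}$ is $d$ in Theorem 3 and of order $1/d$ in Section 4.2, and its best value is open. So is an exact formula for the root of a Bayesian network.
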